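\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Optimal Finite-Sample Symmetry Detection\\ in Multi-Reference Alignment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

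\begin{document}
\maketitle

\begin{abstract}
We test the symmetries of a signal from noisy copies transformed by group elements of unknown distribution. For dihedral multi-reference alignment, Sharon and Xu found the moment order that identifies reflection symmetry. Their tests control the family-wise error rate asymptotically, under nondegeneracy conditions.

We give a polynomial-time procedure that controls this error rate at every sample size and for every signal. At bounded signal-to-noise ratio, it needs at most a constant multiple of the sample size of the best test designed with knowledge of the signal. The same statistical guarantees are attainable for every compact group. We also find the minimax sample size for each dihedral hypothesis, including its leading constant.
\end{abstract}

\section{Introduction}

A symmetry imposed during reconstruction helps when the object has it and distorts the result when the object does not. One would like the data to settle the matter, with a known probability of error and without wasting observations. A natural setting for this question is \emph{multi-reference alignment (MRA)}~\cite{BBK,BELS,Perry}, a simplified model of cryo-electron microscopy (cryo-EM). There, a signal $x\in\R^d$ is seen through random shifts, possibly reflections, and Gaussian noise of level $\sigma$.

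Sharon and Xu~\cite{SX} posed symmetry detection in MRA as a multiple-testing problem and gave exact tests for cyclic symmetry. For a dihedral subgroup with $m$ rotations, they proved that invariant moments up to order $d/m$ identify the symmetry and that no lower order always does \cite[Thm.~17, Prop.~18]{SX}. Their fourth-order Wald tests control the family-wise error rate (FWER) as the sample size tends to infinity, provided that specified Fourier coefficients are nonzero \cite[Prop.~26]{SX}. This condition fails for sparse spectra, and it can fail merely because hypotheses are nested. They leave two problems open within MRA. One is to handle the degenerate nested hypotheses. The other is to calibrate a third-order test, whose sample size they expect to grow like $\sigma^6$ instead of $\sigma^8$.

Our \textbf{main result}, Theorem~\ref{thm:main}, is a polynomial-time procedure with FWER at most $\alpha$ for every sample size, every signal and every distribution of the transformations. It is also \textbf{optimal signal by signal}. Suppose that some valid test, even one built for the true signal, rejects a false hypothesis using $N^*$ observations. Then our procedure does so using $CN^*$, where $C$ depends only on $d$ and an upper bound on the signal-to-noise ratio (SNR). In particular it covers all nested configurations and attains the rate $\sigma^6$ wherever third moments suffice. The procedure replaces each missing or weak Fourier coefficient by the strongest product of coefficients with the same total frequency, and tests the bispectrum of this completed spectrum.

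Our \textbf{second result}, Theorem~\ref{thm:minimax}, turns the order threshold $n=d/m$ into an exact sample size. Against all signals of bounded SNR at distance at least $\gamma$ from the null, the minimax sample size is
\[
(1+o(1))\,\frac{n!}{2}\,\lambda^2\Big(\frac{2\sigma^2\sin^2\phi_n}{\gamma^2}\Big)^{n}
\qquad\text{as }\gamma/\sigma\to0 .
\]
Here $\phi_n=\pi/n$ for even $n$, $\phi_n=\pi/(2n)$ for odd $n$, and $\lambda$ is an explicit Gaussian constant.

Several ingredients have precedents. That the first unmatched moment fixes the power of $\sigma$ is known from \cite{APS,BBK,BNR}, and \cite[Thm.~6]{SX} applies this principle to symmetry labels on a fixed class with a positive margin. The constants in that theorem depend on the class, whereas ours stay bounded as the signal approaches the null or becomes degenerate. For finite Gaussian mixtures, a uniform comparison of divergences with finitely many moments is due to Doss, Wu, Yang and Zhou~\cite{DWYZ}. To reach compact groups we use polynomial division with norm estimates, as Fran\c{c}oise and Yomdin~\cite{FY} did for Bautin ideals. Kernel tests~\cite{Gretton}, including group-invariant ones~\cite{GMP}, and the median of means~\cite{LM} are established tools. Bridging spectral zeros by products of coefficients goes back, for exact moments, to Adler and Konheim~\cite{AK}; see also~\cite{AB}.

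The \textbf{main contributions} are the following; Table~\ref{tab} compares them with~\cite{SX}.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item \emph{Optimal sample size at each signal.} For every compact group we determine it up to constants and attain it with one procedure (Theorem~\ref{thm:general}).
\item \emph{Stable identification.} For every finite group $G$, moments up to order $[G:H]$ control the distance to $H$-symmetry, with an exponent that cannot be improved in general (Theorem~\ref{thm:stable}).
\item \emph{Dihedral MRA.} We obtain an efficient optimal procedure and the exact minimax constant (Theorems~\ref{thm:main} and~\ref{thm:minimax}).
\item \emph{Projected data.} Error control and optimality extend to linear observation operators with a finite-dimensional family of viewing distributions (Proposition~\ref{prop:projected}).
\end{itemize}

\begin{table}[htbp]
\centering\small
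\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
 & Sharon and Xu~\cite{SX} & This paper\\
\midrule
FWER & asymptotic, under nondegeneracy & every sample size and every signal\\
\addlinespace
Power & consistency at nondegenerate alternatives & optimal sample size at every alternative, up to a uniform constant\\
\addlinespace
Order $d/m$ & identification from exact moments & stability with H\"older exponent $m/d$\\
\addlinespace
Minimax rate & power of $\sigma$, on a class with a positive margin & dependence on $\sigma$, $\gamma$, $d/m$ and $\alpha$, with the exact constant\\
\bottomrule
\end{tabularx}
\caption{Guarantees for dihedral hypotheses at bounded SNR. Our error control needs no bound on the SNR.}
\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:problem} defines the model and the notion of optimality. Section~\ref{sec:framework} treats general groups, Section~\ref{sec:dihedral} dihedral MRA, and Section~\ref{sec:outlook} projections. The longer proofs are in the appendices.

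\paragraph{Notations.}
For vectors, tensors and lists of tensors, $\|\cdot\|$ is the Euclidean norm of all entries. The standard Gaussian density is $\varphi$, the variable $Z$ is standard normal, and $\P(Z>z_\alpha)=\alpha$. Throughout, $0<\alpha\le1/16$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the group action and on a bound $B$ for $\|x\|/\sigma$.

\section{Problem formulation}\label{sec:problem}

\subsection{The observation model and the invariance hypotheses}

Let a compact group $G$, with Haar probability measure $\rho_0$, act continuously and orthogonally on $\R^d$. We observe
\begin{equation}\label{eq:model}
y_i=g_ix+\varepsilon_i,\qquad g_i\sim\rho,\qquad \varepsilon_i\sim N(0,\sigma^2I_d),\qquad i=1,\dots,N,
\end{equation}
with all $g_i$ and $\varepsilon_i$ independent. As in \cite{SX}, $\sigma>0$ is known and $\rho$ is arbitrary and unknown. In the procedures and the appendices we divide the data by $\sigma$, so that $\sigma=1$.

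For a closed subgroup $H$, let $V^H$ be the space of signals fixed by $H$. The \textbf{hypothesis $H$} asserts that
\[
x\in\cN_H\triangleq\{gx':g\in G,\ x'\in V^H\}.
\]
The set of true hypotheses determines the conjugacy class of the stabilizer of $x$. The FWER of a procedure is the probability that it rejects at least one true hypothesis.

\subsection{Oracle and minimax sample sizes}

\begin{definition}[Optimal sample size]
A possibly randomized test of $H$ has \emph{level $\alpha$} if it rejects with probability at most $\alpha$ for all signals in $\cN_H$ and all $\rho$. For a set $\mathcal X$ of signals, $N_H^*(\mathcal X)$ is the least $N$ for which some level-$\alpha$ test rejects with probability at least $1-\alpha$ for all $x\in\mathcal X$ and all $\rho$. The \textbf{oracle sample size} is $N_H^*(x)\triangleq N_H^*(\{x\})$.
\end{definition}

The test behind $N_H^*(x)$ may depend on $x$ and need not use moments. No valid procedure can guarantee power $1-\alpha$ at $x$ with fewer observations.

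\section{An invariant-moment framework for optimal testing}\label{sec:framework}

\subsection{The moment gap}

Write $M_r(x)=\int(gx)^{\otimes r}\,d\rho_0(g)$ and $M_{\le R}=(M_1,\dots,M_R)$. Fix $R_0\ge2$ such that the invariant polynomials of degree at most $R_0$ generate all invariant polynomials. Such an $R_0$ exists by Hilbert's finiteness theorem. For finite $G$ we take $R_0=\max\{2,|G|\}$, as Noether's bound allows. The \textbf{moment gap} is
\[
\delta_H(x)\triangleq\inf_{x'\in V^H}\big\|M_{\le R_0}(x/\sigma)-M_{\le R_0}(x'/\sigma)\big\|.
\]
Suppose $\|x\|\le B\sigma$. Taking $x'=0$ gives $\delta_H(x)\lesssim1$. Since $\operatorname{tr}M_2(x')=\|x'\|^2$, the infimum is attained at some $x'$ with $\|x'\|\lesssim\sigma$.

Let $\Phi(y)$ be the unit vector $t\mapsto e^{\ri\langle t,y\rangle}$ of $L^2(\varphi)$, so that $\langle\Phi(y),\Phi(y')\rangle=e^{-\|y-y'\|^2/2}$. Put $\bar\Phi(y)=\int\Phi(gy)\,d\rho_0(g)$. The mean $\Psi(x)\triangleq\E\,\bar\Phi(y_1)$ does not depend on $\rho$: it equals $\E\,\Phi(y_1)$ computed under $\rho_0$.

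\begin{procedure}\label{proc:kernel}
Compute $\widehat\Psi=N^{-1}\sum_i\bar\Phi(y_i)$ and reject every $H$ for which
\[
\inf_{x'\in V^H}\|\widehat\Psi-\Psi(x')\|>t_N\triangleq\frac{1+\sqrt{2\log(1/\alpha)}}{\sqrt N}.
\]
\end{procedure}

The following theorem is proved in Appendix~\ref{app:general}.

\begin{theorem}[Optimal testing under a compact group]\label{thm:general}
Consider the model~\eqref{eq:model}.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Procedure~\ref{proc:kernel} has FWER at most $\alpha$ for all $N$, $x$ and $\rho$.
\item For each $B>0$ there is a constant $C$, depending only on $B$ and the action, with the following property. If $\|x\|\le B\sigma$, then every false hypothesis satisfies
\begin{equation}\label{eq:oracle}
C^{-1}\,\frac{\log(1/\alpha)}{\delta_H(x)^2}\ \le\ N_H^*(x)\ \le\ C\,\frac{\log(1/\alpha)}{\delta_H(x)^2}.
\end{equation}
Moreover, under any $\rho$, with probability at least $1-\alpha$ Procedure~\ref{proc:kernel} rejects all false $H$ for which $N\ge CN_H^*(x)$.
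\item If $G$ is finite, the last assertion holds for all $x\in\R^d$ under the condition $N\ge C\,(N_H^*(x)+\log(1/\alpha))$, with $C$ depending only on the action.
\end{enumerate}
\end{theorem}

For $x\notin\cN_H$, let $R_H(x)$ be the least $R$ such that $M_{\le R}(x)\notin M_{\le R}(V^H)$. Invariants separate the orbits of a compact group, and $M_1(x)$ is a $G$-fixed signal with the same first moment as $x$. Hence $2\le R_H(x)\le R_0$.

\begin{corollary}[The noise exponent of a signal]\label{cor:exponent}
Fix $x\notin\cN_H$. For $\sigma\ge1$, we have $N_H^*(x)\asymp\sigma^{2R_H(x)}\log(1/\alpha)$, with constants independent of $\sigma$ and $\alpha$.
\end{corollary}

\begin{proof}
Let $R=R_H(x)$. A null signal matching the first $R-1$ moments gives $\delta_H(x)\lesssim\sigma^{-R}$. Conversely, $\delta_H(x)\ge\sigma^{-R}\inf_{x'\in V^H}\|M_{\le R}(x)-M_{\le R}(x')\|$. This infimum is attained because $R\ge2$, so it is positive. Now apply~\eqref{eq:oracle}.
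\end{proof}

\subsection{Stable identification for finite groups}

We next bound the gap in terms of the distance to the null. Write $\bar x=M_1(x)$. The proof is in Appendix~\ref{app:stable}.

\begin{theorem}[Stability at the order given by the index]\label{thm:stable}
Let $G$ be finite, $n=[G:H]\ge3$ and $\|x\|\le B$. For every $x'\in V^H$,
\[
\|M_{\le n}(x)-M_{\le n}(x')\|\ \gtrsim\ \dist(x,\cN_H)^{n-1}\,\|x-\bar x\|\ \ge\ \dist(x,\cN_H)^n .
\]
\end{theorem}

For a dihedral subgroup with $m$ rotations the index is $d/m$, and the case of equal moments recovers the identification result \cite[Prop.~18]{SX}. For comparison, the inequality of Wu and Yang~\cite{WY} between an $n$-atomic and an arbitrary measure on an interval uses $2n$ moments and has exponent $2n$. We gain a factor of two because orbits lie on spheres.

By Theorems~\ref{thm:general} and~\ref{thm:stable}, for every finite group, $O\big((\sigma/\gamma)^{2n}\log(1/\alpha)\big)$ observations suffice against all signals with $\|x\|\le B\sigma$ and $\dist(x,\cN_H)\ge\gamma$.

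\section{Optimal symmetry detection in Dihedral MRA}\label{sec:dihedral}

Procedure~\ref{proc:kernel} involves a nonconvex minimization. For the dihedral group we replace it by a shortest-path computation and a linear system over $\mathbb F_2$.

\subsection{Fourier words and their estimation}

Let $d\ge3$, and write $X_a=d^{-1/2}\sum_\ell x[\ell]e^{-2\pi\ri a\ell/d}$ for $a\in\Z_d$. The group $G=\mathsf D_d$ is generated by the shift $\mathsf r:X_a\mapsto e^{-2\pi\ri a/d}X_a$ and the reflection $\mathsf s:X_a\mapsto\overline{X_a}$. Its subgroups are $\mathsf C_m=\langle\mathsf r^{d/m}\rangle$ and $\mathsf D_{m,j}=\langle\mathsf r^{d/m},\mathsf r^j\mathsf s\rangle$, where $m\mid d$.

A \emph{word} is a finite list $c=(a_1,\dots,a_r)$ of frequencies, called its letters. Put $|c|=r$, $-c=(-a_1,\dots,-a_r)$ and $P_c(x)=\prod_iX_{a_i}$. The word is \emph{closed} if its letters sum to zero. In Fourier coordinates, the entry of $M_r(x)$ indexed by $c$ is $\Re P_c(x)$ if $c$ is closed, and zero otherwise.

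Let $E_H$ be the set of nonzero multiples of $m$ in $\Z_d$, with $d/2$ removed if $H=\mathsf D_{m,j}$ and $j$ is odd. A real signal lies in $V^H$ exactly when its spectrum is supported on $E_H\cup\{0\}$ and, in the dihedral case, each $X_a$ is a real multiple of a square root of $e^{-2\pi\ri aj/d}$. For $H=\mathsf D_{m,j}$ and $S=-S\subseteq E_H$, a \emph{phase pattern} on $S$ is a family $(\xi_a)_{a\in S}$ with
\[
\xi_a^2=e^{-2\pi\ri aj/d},\qquad \xi_{-a}=\overline{\xi_a}.
\]
For a word over $S$ put $\xi_c=\prod_i\xi_{a_i}$, which equals $\pm1$ when $c$ is closed. Two patterns differ by one sign for each pair $\{a,-a\}$. Prescribing $\xi_c$ on a set of closed words is therefore a linear system over $\mathbb F_2$.

To remove the noise bias, as in \cite[Lemma~3]{SX}, set $\widehat P_c(y)=\E_{\varepsilon'}P_c(y+\ri\varepsilon')$. Here $\varepsilon'\sim N(0,I_d)$, and $P_c$ is extended as a polynomial. The function $\widehat P_c$ is a product of real and complex Hermite polynomials, one for each pair $\{a,-a\}$. The vector $\varepsilon_1+\ri\varepsilon'$ is circularly symmetric, and each of its Fourier coordinates has $L^{2r}$ norm $(2^rr!)^{1/(2r)}\le\sqrt{2r}$. With the inequalities of Jensen and H\"older, we get for every closed word of length $r$ and every $\rho$
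\begin{equation}\label{eq:variance}
\E\Re\widehat P_c(y_1)=\Re P_c(x),\qquad \E|\widehat P_c(y_1)|^2\le\big(\|x\|+\sqrt{2r}\big)^{2r}.
\end{equation}

\subsection{Testing the completed spectrum}

\begin{procedure}\label{proc:fast}
Put $k=\lceil8\log(2d^2/\alpha)\rceil$ and $b=\lfloor N/(2k)\rfloor$. If $b=0$, reject nothing. Otherwise form two disjoint batches, each with $k$ blocks of $b$ observations. The estimate of $\Re P_c(x)$ from a batch is a median of the $k$ block averages of $\Re\widehat P_c(y_i)$.
\begin{enumerate}[itemsep=2pt]
\item \emph{Power spectrum.} From the first batch, compute estimates $\hat s_a=\hat s_{-a}$ of $s_a=|X_a|^2$ for $a\ne0$, together with
\[
\widehat B=1+\Big(\frac1{kb}\sum_i\|y_i\|^2\Big)^{1/2},\qquad \tau_r=\frac{2(\widehat B+\sqrt{2r})^r}{\sqrt b}.
\]
Let $S=\{a\ne0:\hat s_a>2\tau_2\}$, and give $a\in S$ the weight $w_a=\min\{1,\hat s_a^{1/2}\}$.

\item \emph{Completion.} The weight of a word over $S$ is the product of the weights of its letters. For each $u$ in the subgroup $U$ generated by $S$, choose a word $\pi_u$ over $S$ with sum $u$ and maximal weight. Take $|\pi_u|<d$, $\pi_0$ empty, and $\pi_{-u}=-\pi_u$ when $2u\neq0$.

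\item \emph{Bispectrum.} Let $\mathcal W$ consist of the nonempty concatenations $(\pi_u,\pi_v,\pi_{-u-v})$ for $u,v\in U$, and the words $(a,-\pi_a)$ for $a\in S$. From the second batch, compute estimates $\hat p_c$ of $\Re P_c(x)$ for $c\in\mathcal W$.

\item \emph{Decision.} Reject $H$ if $S\not\subseteq E_H$. Reject a remaining dihedral $H$ if
\begin{equation}\label{eq:reject}
|\hat p_c|+\tau_{|c|}<\prod_{i=1}^{|c|}(\hat s_{a_i}-\tau_2)^{1/2}\quad\text{for some }c=(a_i)\in\mathcal W,
\end{equation}
or if no phase pattern on $S$ satisfies $\xi_c=\operatorname{sign}\hat p_c$ for all $c\in\mathcal W$ with $|\hat p_c|>\tau_{|c|}$.
\end{enumerate}
\end{procedure}

Step~2 finds shortest paths on at most $d$ vertices with edge lengths $-\log w_a\ge0$. The set $\mathcal W$ has at most $d^2+d$ words, each of length below $3d$. The procedure thus takes $N\cdot\mathrm{poly}(d)$ arithmetic operations. Its only inputs are the data, $\sigma$ and $\alpha$. The following theorem is proved in Appendix~\ref{app:main}.

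\begin{theorem}[Finite-sample error control and oracle power]\label{thm:main}
In dihedral MRA, Procedure~\ref{proc:fast} has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Its FWER over all cyclic and dihedral hypotheses is at most $\alpha$, for every $N$, every $x\in\R^d$ and every $\rho$.
\item For each $B>0$ there is $C=C(d,B)$ with the following property. If $\|x\|\le B\sigma$, then under any $\rho$, with probability at least $1-\alpha$, the procedure rejects no true hypothesis and rejects every false $H$ for which $N\ge C\,N_H^*(x)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The two questions of Sharon and Xu]
Part (i) covers all nested and degenerate configurations. For the noise exponent, let $d/m\ge3$ be odd and $H=\mathsf D_{m,0}$. Let $x\notin\cN_H$ be $\mathsf C_m$-invariant, with $X_a\ne0$ at all multiples of $m$. Replacing $X_a$ by $|X_a|$ for $a\neq0$ gives a null signal with the same first two moments, so $R_H(x)=3$ by \cite[Prop.~19]{SX}. By Corollary~\ref{cor:exponent}, Procedure~\ref{proc:fast} needs $O(\sigma^6\log(1/\alpha))$ observations, and no test needs a smaller order. On any other signal it attains that signal's optimal exponent without being told what it is.
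\end{remark}

Once $N\ge CN_H^*(x)$ for every false $H$, the retained hypotheses are exactly the true ones with probability at least $1-\alpha$, and the symmetry class is recovered.

\subsection{The exact minimax sample size}

Let $H=\mathsf D_{m,j}$ and $n=d/m\ge3$. If $n$ is even, put $\phi_n=\pi/n$ and $\lambda=z_\alpha$. If $n$ is odd, put $\phi_n=\pi/(2n)$ and let $\lambda>0$ solve $\P(|Z+\lambda|\le z_{\alpha/2})=\alpha$.

\begin{theorem}[Minimax sample size with its constant]\label{thm:minimax}
Fix $d$, $H$, $\alpha$ and $B>0$, and let $\mathcal X_\gamma=\{x:\|x\|\le B\sigma,\ \dist(x,\cN_H)\ge\gamma\}$. As $\gamma/\sigma\to0$,
\[
N_H^*(\mathcal X_\gamma)=(1+o(1))\,\frac{n!}{2}\,\lambda^2\Big(\frac{2\sigma^2\sin^2\phi_n}{\gamma^2}\Big)^n .
\]
\end{theorem}

The lower bound uses spectra supported on one conjugate pair, as in \cite[Thm.~17]{SX}. The main task is to show that all alternatives not close to such a spectrum are asymptotically easier. The proof is in Appendix~\ref{app:minimax}.

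\section{Outlook: Projected observations}\label{sec:outlook}

\subsection{Linear observation operators}

Consider $y_i=A(g_ix)+\varepsilon_i$ with a known matrix $A$. This includes the tomographic projection of a volume expanded in finitely many steerable basis functions. Let $\mathcal R$ be the set of probability densities, relative to $\rho_0$, in a fixed finite-dimensional space of continuous functions on $G$. Examples are the band-limited densities on $\mathsf{SO}(3)$ and all distributions on a finite group. Let $\Theta=\{x:\|x\|\le B\sigma\}\times\mathcal R$, and let $\Theta_H$ be the subset where $x\in\cN_H$. Levels and error rates now refer to the parameter set $\Theta$.

\begin{proposition}[Projected data]\label{prop:projected}
Reject $H$ when $\inf_{\theta'\in\Theta_H}\|N^{-1}\sum_i\Phi(y_i)-\E_{\theta'}\Phi\|>t_N$. This procedure has FWER at most $\alpha$ for every $N$. Suppose that some level-$\alpha$ test of $H$ has power at least $1-\alpha$ at $\theta\in\Theta$ with $N_0$ observations. Then so does this procedure with $N\ge CN_0$ observations, where $C$ depends only on the action, $A$, $\mathcal R$ and $B$.
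\end{proposition}

The proof is in Appendix~\ref{app:projected}. The competing test may here depend on $\rho$ as well as on $x$. For finite $G$ and $A=I_d$, the procedure therefore also gains whatever a favorable nonuniform $\rho$ offers, up to the constant.

\subsection{Concluding remarks}

The constants in Theorems~\ref{thm:general} and~\ref{thm:main} are uniform over signals, but we have not optimized their dependence on $d$, and they may be very large. The thresholds are conservative, so on nondegenerate signals at moderate noise the Wald tests of \cite{SX} may be more powerful in practice. We make no claim about the running time of Procedure~\ref{proc:kernel} or its projected version. Proposition~\ref{prop:projected} also does not decide which symmetries are identifiable from projections.

\appendix

\section{Proofs for Section~\ref{sec:framework}}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

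We first compare divergences with finitely many moments. Let $\Theta\subset\R^p$ be bounded, and let $(\mu_\theta)_{\theta\in\Theta}$ be probability measures on a fixed Euclidean ball. Assume that each entry of the $r$-th moment tensor of $\mu_\theta$ is a polynomial in $\theta$ of degree at most $2r$, whose coefficients have absolute sum at most $C_0^r$.

Let $\Delta_r$ be the difference of the $r$-th moments of $\mu_\theta$ and $\mu_{\theta'}$. The entries of all the $\Delta_r$ generate an ideal $J\subseteq\R[\theta,\theta']$. Choose $R$ so that those with $r\le R$ already generate $J$, as Hilbert's basis theorem permits, and put $\Delta=\|(\Delta_1,\dots,\Delta_R)\|$. Let $p_\theta=\mu_\theta*\varphi$, with expectation $\E_\theta$.

\begin{lemma}\label{lem:compare}
There is a constant $C$ such that, for all $\theta,\theta'\in\Theta$ and all $z$,
\[
|p_\theta(z)-p_{\theta'}(z)|\le C\Delta\,e^{C\|z\|}\varphi(z),\qquad
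\KL(p_\theta\|p_{\theta'})\le C\Delta^2,\qquad
\|\E_\theta\Phi-\E_{\theta'}\Phi\|^2\ge\Delta^2/C .
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (all moments).} We show that $\|\Delta_r\|\le C_1^r\Delta$ for all $r\ge1$. Write $w=(\theta,\theta')$, and let $f_1,\dots,f_s$ be a monic Gr\"obner basis of $J$ for the lexicographic order. Take an integer $e\ge2$ above all their degrees. Put $\Lambda_i=\Lambda^{e^{2p-i}}$ and
\[
\Big\|\sum_\beta a_\beta w^\beta\Big\|_\Lambda=\sum_\beta|a_\beta|\prod_i\Lambda_i^{\beta_i}.
\]
On exponent vectors with entries below $e$, the lexicographic order agrees with the order of the integers $\sum_i\beta_ie^{2p-i}$. Hence, for large $\Lambda$, the nonleading part of each $f_l$ has at most half the norm of its leading monomial. We also take $\Lambda\ge\max\{1,|w_i|\}$ on $\Theta^2$.

The leading term of a nonzero $f\in J$ can be cancelled by subtracting some $aw^\beta f_l$. This lowers $\|f\|_\Lambda$ by at least $\frac12\|aw^\beta\|_\Lambda$. Repetition reaches zero in finitely many steps, so $f=\sum_lh_lf_l$ with $\sum_l\|h_l\|_\Lambda\le2\|f\|_\Lambda$. Each $f_l$ is a fixed polynomial combination of the entries of $\Delta_1,\dots,\Delta_R$, so $|f_l(w)|\le C\Delta$ on $\Theta^2$. Thus $|f(w)|\le2C\|f\|_\Lambda\Delta$. The tensor $\Delta_r$ has exponentially many entries in $r$, each of norm at most $2C_0^r\Lambda_1^{2r}$, and the claim follows.

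\emph{Step 2 (densities).} With $\nu=\mu_\theta-\mu_{\theta'}$ and $I$ the identity matrix,
\[
\frac{p_\theta(z)-p_{\theta'}(z)}{\varphi(z)}=\int e^{\langle z,v\rangle-\|v\|^2/2}\,d\nu(v)
=\sum_{i+l\ge1}\frac{(-1/2)^l}{i!\,l!}\,\big\langle\Delta_{i+2l},\,z^{\otimes i}\otimes I^{\otimes l}\big\rangle .
\]
Step~1 now gives the first inequality. The bounded support gives $p_{\theta'}(z)\ge C^{-1}e^{-C\|z\|}\varphi(z)$. The second inequality follows from $\KL\le\int(p_\theta-p_{\theta'})^2/p_{\theta'}$.

\emph{Step 3 (the kernel distance).} For $\Delta>0$ put $T_r=\Delta_r/\Delta$. Then
\[
\frac{\|\E_\theta\Phi-\E_{\theta'}\Phi\|^2}{\Delta^2}=\int\Big|\sum_{r\ge1}\frac{\ri^r}{r!}\langle T_r,t^{\otimes r}\rangle\Big|^2e^{-\|t\|^2}\varphi(t)\,dt .
\]
The sequences of symmetric tensors with $\|T_r\|\le C_1^r$ and $\|(T_1,\dots,T_R)\|=1$ form a compact set in the product topology. On this set the right side is continuous, by dominated convergence. It is positive because the power series is nonzero. It therefore has a positive minimum.
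\end{proof}

We also use the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy}: the two error probabilities of a test between $p^{\otimes N}$ and $q^{\otimes N}$ sum to at least $\frac12e^{-N\KL(p\|q)}$. If both are at most $\alpha\le1/16$, then
\begin{equation}\label{eq:BH}
N\,\KL(p\|q)\ge\tfrac12\log(1/\alpha).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Since $\|\bar\Phi\|\le1$, the variable $\|\widehat\Psi-\Psi(x)\|$ has mean at most $N^{-1/2}$. Changing one observation changes it by at most $2/N$. By McDiarmid's inequality it is at most $t_N$ with probability at least $1-\alpha$. On this event no true hypothesis is rejected, because $\Psi$ is constant on orbits. On the same event, $H$ is rejected whenever
\begin{equation}\label{eq:power}
\inf_{x'\in V^H}\|\Psi(x)-\Psi(x')\|>2t_N .
\end{equation}

(ii) Let $p_x$ be the density of $y_1$ under $\rho_0$. Lemma~\ref{lem:compare} applies with $\theta=x$ in any ball. We may take $R=R_0$: every invariant has the form $F(M_{\le R_0})$ for a polynomial $F$, and $F(u)-F(u')$ lies in the ideal generated by the coordinates of $u-u'$. The lemma and~\eqref{eq:BH}, applied to $x$ and a minimizer $x'$ in the definition of $\delta_H(x)$, give the lower bound in~\eqref{eq:oracle}.

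For $x'\in V^H$ with $\|x'\|\le B+1$, the lemma gives $\|\Psi(x)-\Psi(x')\|\gtrsim\delta_H(x)$. For larger $x'$, the identity $\langle\Psi(x),\Phi(0)\rangle=2^{-d/2}e^{-\|x\|^2/4}$ gives $\|\Psi(x)-\Psi(x')\|\gtrsim1\gtrsim\delta_H(x)$. So \eqref{eq:power} holds once $N\ge C\log(1/\alpha)/\delta_H(x)^2$. This proves the upper bound in~\eqref{eq:oracle}. Together with the lower bound, it also proves the last assertion.

(iii) By \eqref{eq:BH} and \eqref{eq:power}, it suffices to prove that for all $x,x'\in\R^d$,
\begin{equation}\label{eq:allsnr}
\|\Psi(x)-\Psi(x')\|^2\gtrsim\min\{1,\KL(p_x\|p_{x'})\},
\end{equation}
with a constant depending only on the action. Gaussian integration gives
\[
\langle\Psi(x),\Psi(x')\rangle=3^{-d/2}|G|^{-1}\sum_{g}e^{-\|x-gx'\|^2/6}.
\]
If the two orbits are farther apart than $r_0=\sqrt{6\log(2|G|)}$, the left side of \eqref{eq:allsnr} is therefore at least $3^{-d/2}/|G|$. So assume $\|x-x'\|\le r_0$.

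We use radii $r_{i+1}\ge2r_i$ that depend only on the action and are specified below. Among the intervals $(r_i,r_{i+1}]$ with $0\le i<|G|$, one contains none of the numbers $\|gx-x\|$. For this $i$, the set $K=\{g:\|gx-x\|\le r_i\}$ is a subgroup, by the triangle inequality. Both $Kx$ and $Kx'$ lie within $2r_i$ of $x$. Translate by $-x$ and apply Lemma~\ref{lem:compare} to uniform measures on lists of $|K|$ points in the ball of radius $2r_i$. It yields a number $\Delta$ and a constant $C_i$, which we take valid for all values of $|K|$.

For a coset $gK$, let $v_{gK}$ be the difference of $\E\,\Phi(y_1)$ at $x$ and at $x'$ when $\rho$ is uniform on $gK$. Isometries preserve the kernel, so $\|v_{gK}\|^2\ge\Delta^2/C_i$. For distinct cosets we have $\|gx-g'x\|>r_{i+1}$, and the pointwise bound of the lemma gives
\[
|\langle v_{gK},v_{g'K}\rangle|\le C_i^2\Delta^2\iint e^{-\|gx-g'x+z-z'\|^2/2}\,e^{C_i(\|z\|+\|z'\|)}\varphi(z)\varphi(z')\,dz\,dz'.
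\]
By dominated convergence we can choose $r_{i+1}$ so large that this is at most $\Delta^2/(2|G|C_i)$. The vector $\Psi(x)-\Psi(x')$ is the average of the $v_{gK}$, so its squared norm is at least $\Delta^2/(2|G|C_i)$. Convexity of the divergence gives $\KL(p_x\|p_{x'})\le C_i\Delta^2$, and \eqref{eq:allsnr} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

\begin{proof}
The second inequality holds because $\bar x\in V^H$. For the first, we may assume $x\notin\cN_H$. We may also assume $\|x'\|\le B+1$, since otherwise the traces of the second moments differ by at least one. Replace $x'$ by a point of its orbit nearest to $x$, and put
\[
e=\|x-x'\|\ge\dist(x,\cN_H),\qquad D=\|x-\bar x\|,\qquad k=|Gx'|\le n .
\]
An invariant polynomial is an affine function of the moments up to its degree. It therefore suffices to construct an invariant complex polynomial $p$ of degree at most $n$, with bounded coefficients, such that $p(x')=0$ and $|p(x)|\gtrsim e^{n-1}D$. If $k=1$, take $p(z)=\|z-x'\|^2$. Let $k\ge2$.

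\emph{Step 1 (a cluster).} Let $s$ be the larger of $2e$ and the least distance between distinct points of $Gx'$. If $D<2ks$, put $K=G$. Otherwise let $K$ be generated by $\{g:\|gx'-x'\|\le s\}$. In both cases $K$ contains the stabilizer of $x'$, and $Kx'=\{v_1,\dots,v_l\}$ with $l\ge2$ and $l\,[G:K]=k$.

The $v_i$ lie at a common distance $r$ from their centroid $\bar v$. In the first case $r\le D+e\le3ks$. In the second case the $v_i$ are connected by steps of length at most $s$, so $r\le ks\le D/2$.

\emph{Step 2 (a $K$-invariant polynomial).} Let $q=q_1+\ri q_2$, where
\[
q_1(z)=s^{l-2}\big(\|z-\bar v\|^2-r^2\big),\qquad q_2(z)=\prod_{i=1}^l\frac{2\langle v_i-z,\,v_i-\bar v\rangle}{s}.
\]
Then $q$ is $K$-invariant, vanishes at $x'$ and has degree at most $l$. Its coefficients are bounded because $r\le3ks$.

Let $z\in Gx$. Every distance $\|z-v_i\|$ is at least $e$, and all but at most one of them are at least $s/2$. If $\big|\|z-\bar v\|^2-r^2\big|\ge e^2/2$, then $|q_1(z)|\ge e^2s^{l-2}/2$. Otherwise the identity
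\[
\|z-v_i\|^2=\big(\|z-\bar v\|^2-r^2\big)+2\langle v_i-z,\,v_i-\bar v\rangle
\]
shows that the $i$-th factor of $q_2(z)$ is at least $\|z-v_i\|^2/(2s)$. Either way,
\begin{equation}\label{eq:q}
|q(z)|\gtrsim e^2s^{l-2}\ge e^l\qquad\text{for all }z\in Gx .
\end{equation}

\emph{Step 3 (the product over cosets).} The polynomial $p(z)=\prod_{Kg\in K\backslash G}q(gz)$ is $G$-invariant, has degree at most $k$ and bounded coefficients, and vanishes at $x'$. If $D<2ks$, then $p=q$ and
\[
|p(x)|\gtrsim e^2s^{k-2}\gtrsim e^2s^{n-2}\gtrsim e^{n-1}D .
\]
Suppose $D\ge2ks$. The average of $\|z-\bar v\|^2$ over $Gx$ is at least $D^2$, so some $z\in Gx$ has $\|z-\bar v\|\ge D\ge2r$. At this point $|q(z)|\ge\frac34s^{l-2}D^2\gtrsim e^{l-1}D$. Using \eqref{eq:q} for the other factors, we get $|p(x)|\gtrsim e^{k-1}D\gtrsim e^{n-1}D$.
\end{proof}

\section{Proofs for Section~\ref{sec:dihedral}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

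\begin{proof}
If $b=0$, nothing is rejected and (i) is trivial. Assume $b\ge1$.

\emph{Step 1 (a good event).} By \eqref{eq:variance} and Chebyshev's inequality, a block average for a word of length $r$ errs by more than $2(\|x\|+\sqrt{2r})^r/\sqrt b$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}$. For the words of $\mathcal W$ we apply this conditionally on the first batch.

View the first batch as one long vector. Its noiseless part has norm $\sqrt{kb}\,\|x\|$, and projecting onto that part gives $\P(\widehat B<\|x\|)\le e^{-kb/2}$. Gaussian concentration gives $\P(\widehat B>\|x\|+\sqrt d+2)\le e^{-kb/2}$. We have $(d^2+2d+2)e^{-k/8}\le\alpha$. Hence, with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
|\hat s_a-s_a|\le\tau_2\ \ (a\ne0),\qquad |\hat p_c-\Re P_c(x)|\le\tau_{|c|}\ \ (c\in\mathcal W),\qquad \widehat B\le\|x\|+\sqrt d+2 .
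\end{equation}
The rest of the proof is deterministic on this event.

\emph{Step 2 (true hypotheses).} Let $H$ be true. The quantities estimated in \eqref{eq:good} are constant on orbits, so we may take $x\in V^H$. Each $a\in S$ has $s_a>0$, so $S\subseteq E_H$. If $H$ is dihedral, then $\xi_a=X_a/|X_a|$ is a phase pattern, and $P_c(x)=\xi_c\prod_is_{a_i}^{1/2}$ is real for $c\in\mathcal W$. By \eqref{eq:good}, condition \eqref{eq:reject} fails and $\xi$ solves the sign equations. This proves (i).

For (ii), let $\|x\|\le B$ and $\tau=b^{-1/2}$. Then $\tau_r\asymp\tau$ for $r\le3d$, and
\begin{equation}\label{eq:sizes}
|X_a|\asymp w_a\quad(a\in S),\qquad |X_a|^2\lesssim\tau\quad(a\notin S\cup\{0\}).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
H\text{ is not rejected}\quad\Longrightarrow\quad\delta_H(x)\lesssim\tau .
\end{equation}
This implies (ii). Indeed, $k\lesssim\log(1/\alpha)$ and $\delta_H(x)\lesssim1$. By the lower bound in \eqref{eq:oracle}, the condition $N\ge CN_H^*(x)$ with $C$ large forces $b\ge1$ and makes $\tau/\delta_H(x)$ as small as we wish.

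Since $R_0=2d$, to prove \eqref{eq:claim} we need $x'\in V^H$ with $|\Re P_c(x)-\Re P_c(x')|\lesssim\tau$ for all closed words of length at most $2d$. For $H=\mathsf C_m$, let $x'$ be the projection of $x$ onto $V^H$. A closed word with one letter not divisible by $m$ has at least two such letters. Both lie outside $S$, so \eqref{eq:sizes} applies. From now on let $H=\mathsf D_{m,j}$, and let $\xi$ solve the sign equations.

\emph{Step 3 (the completed phases are almost multiplicative).} Write $P_c=P_c(x)$. Since \eqref{eq:reject} fails, every $c=(a_i)\in\mathcal W$ satisfies
\[
|\Re P_c|+2\tau_{|c|}\ \ge\ \prod_i(s_{a_i}-2\tau_2)_+^{1/2}\ \ge\ |P_c|\Big(1-\sum_i\frac{2\tau_2}{s_{a_i}}\Big),
\]
and hence
\begin{equation}\label{eq:defect}
|P_c|-|\Re P_c|\lesssim\tau\Big(1+\frac{|P_c|}{\min_is_{a_i}}\Big).
\end{equation}
For $u\in U$, let $\omega_u$ be the weight of $\pi_u$. Then $\omega_0=1$, $\omega_{-u}=\omega_u$, $\omega_{u+v}\ge\omega_u\omega_v$ and $|P_{\pi_u}|\asymp\omega_u$. Put
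\[
\psi_u=P_{\pi_u}/|P_{\pi_u}|,\qquad \chi_u=\psi_u/\xi_{\pi_u},\qquad Y_u=X_u\overline{\psi_u}.
\]

Let $a$ be a letter of $c=(\pi_u,\pi_v,\pi_{-u-v})$. It occurs in a word of maximal weight, so $w_a=\omega_a$. The other letters of $c$ sum to $-a$, so together they have weight at most $\omega_a$. Thus $|P_c|\lesssim w_a^2\lesssim s_a$, and \eqref{eq:defect} gives $|P_c|-|\Re P_c|\lesssim\tau$.

If $|\hat p_c|>\tau_{|c|}$, then $\Re P_c$ has sign $\xi_c$. Otherwise $|\Re P_c|\lesssim\tau$. In both cases $|P_c|-\xi_c\Re P_c\lesssim\tau$. The left side equals $\frac12|P_c|\,|\chi_u\chi_v\chi_{-u-v}-1|^2$, so
\begin{equation}\label{eq:triangle}
|\chi_u\chi_v\chi_{-u-v}-1|^2\lesssim\frac{\tau}{\omega_u\omega_v\omega_{u+v}}\qquad(u,v\in U).
\end{equation}

\emph{Step 4 (the coefficients almost follow these phases).} We show that
\begin{equation}\label{eq:imag}
|\Im Y_a|^2\lesssim\tau\qquad(a\in U\setminus\{0\}).
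\end{equation}
For $a\notin S$ this follows from \eqref{eq:sizes}. For $a\in S$ take $c=(a,-\pi_a)$, so that $P_c=Y_a|P_{\pi_a}|$. Every letter of $\pi_a$ has weight at least $\omega_a\ge w_a$. Hence the minimum in \eqref{eq:defect} is $\gtrsim s_a$, and $|P_{\pi_a}|\gtrsim|X_a|$. Dividing \eqref{eq:defect} by $|P_{\pi_a}|$ gives $|Y_a|-|\Re Y_a|\lesssim\tau/|Y_a|$, which implies \eqref{eq:imag}.

\emph{Step 5 (a nearby null signal).} Define $x'$ by
\[
X_0'=X_0,\qquad X_a'=\xi_{\pi_a}\Re Y_a\quad(a\in U\cap E_H),\qquad X'_a=0\quad\text{otherwise}.
\]
We have $\xi_{\pi_a}^2=e^{-2\pi\ri aj/d}$. For $2a\ne0$, the choice $\pi_{-a}=-\pi_a$ gives $X'_{-a}=\overline{X'_a}$. If $d/2\in U\cap E_H$, then $j$ is even and $X'_{d/2}$ is real. So $x'$ is a real signal in $V^H$, and $|X'_a|\le|X_a|$ for all $a$.

Let $c=(a_1,\dots,a_r)$ be closed, with $r\le2d$. Zero letters contribute the same bounded real factor at $x$ and $x'$, so we discard them. There is nothing to prove if $|P_c|\lesssim\tau$, in particular if two letters lie outside $S$. So assume that at most one does. Then all letters lie in $U$. Put $W=\prod_i\omega_{a_i}$. The letters other than $a_i$ sum to $-a_i$, so
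\begin{equation}\label{eq:W}
W\le\omega_{a_i}^2\qquad\text{for every }i.
\end{equation}
Letters in $S$ satisfy $|X_a|\lesssim\omega_a$. If a letter $a\notin S$ has $|X_a|>\omega_a$, then $|P_c|\lesssim|X_a|W/\omega_a\le|X_a|^2\lesssim\tau$. We may thus assume that $|Y_{a_i}|\lesssim\omega_{a_i}$ for all $i$.

Let $u_0=0$ and $u_i=a_1+\dots+a_i$. Since $u_r=0$ and $\chi_0=1$,
\[
\chi\triangleq\prod_{i=1}^r\chi_{a_i}=\prod_{i=1}^r\frac{\chi_{u_{i-1}}\chi_{a_i}\chi_{-u_i}}{\chi_{u_i}\chi_0\chi_{-u_i}}.
\]
Each triple here is covered by \eqref{eq:triangle}. Its weight is at least $W$, because $\omega_{u_i}\ge\prod_{l\le i}\omega_{a_l}$ and $\omega_{-u_i}\ge\prod_{l>i}\omega_{a_l}$. Hence $|\chi-1|^2\lesssim\tau/W$.

Put $Q=\prod_iY_{a_i}$ and $\kappa=\prod_i\xi_{\pi_{a_i}}\in\{\pm1\}$, so that $P_c=\kappa\chi Q$. Expand $Q$ in the real and imaginary parts of its factors. By \eqref{eq:imag} and \eqref{eq:W},
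\[
|Q|\lesssim W,\qquad \Big|\Re Q-\prod_i\Re Y_{a_i}\Big|\lesssim\tau,\qquad |\Im Q|\lesssim\sum_i\frac{\sqrt\tau\,W}{\omega_{a_i}}\lesssim\sqrt{\tau W}.
\]
We also have $\Re(\chi Q)=\Re Q-\frac12|\chi-1|^2\Re Q-\Im\chi\,\Im Q$. Therefore
\[
\Big|\Re P_c-\kappa\prod_i\Re Y_{a_i}\Big|\lesssim\tau .
\]

The subtracted term equals $P_c(x')$, unless $j$ is odd and $c$ has the letter $a=d/2$. In that case $P_c(x')=0$, $a\notin S$, $X_a$ is real and $\psi_a^2=-\chi_a^2$. By \eqref{eq:triangle} with $(u,v)=(a,0)$,
\[
2|\Re\psi_a|=|\chi_a^2-1|\lesssim\sqrt\tau/\omega_a .
\]
So $|\Re Y_a|\lesssim\tau/\omega_a$, and the subtracted term has size $\lesssim\tau W/\omega_a^2\le\tau$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Let $\mathcal A=\{a_0m:0<a_0<n/2,\ \gcd(a_0,n)=1\}$. A \emph{pure tone} is a nonzero signal with spectrum supported on $\{a,-a\}$ for some $a\in\mathcal A$. At such a frequency, the coefficients of signals in $\cN_H$ fill the rays
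\[
\{\zeta:(-1)^j\zeta^n\ge0\}\quad(n\text{ even}),\qquad \{\zeta:\zeta^n\in\R\}\quad(n\text{ odd}).
\]
Consecutive rays make an angle $2\phi_n$, and every pure tone with coefficient on a ray lies in $\cN_H$. Hence a pure tone $x$ whose coefficient makes an angle $\phi\in[0,\phi_n]$ with the nearest ray has $\dist(x,\cN_H)=\|x\|\sin\phi$.

\begin{lemma}\label{lem:tone}
Let $u\notin\cN_H$ have mean zero, and suppose $M_{\le n-1}(u)=M_{\le n-1}(u')$ for some $u'\in V^H$. Then $u$ is a pure tone.
\end{lemma}

\begin{proof}
Since $n-1\ge2$, the two signals have the same norm and power spectrum. Every polynomial of degree below $n$ has the same average on $Gu$ and on $Gu'$. The polynomial $\prod_{v\in Gu'}(\|u'\|^2-\langle v,z\rangle)$ vanishes on $Gu'$ and is positive on $Gu$. Since $|Gu'|\le n$, it follows that $|Gu'|=n$.

Suppose that $Gu'$ contains four affinely independent points. Then some three of them span a plane that misses $u$. Replace their three factors by the square of an affine function that vanishes on this plane but not at $u$. The new polynomial has degree $n-1$, vanishes on $Gu'$ and has a positive average on $Gu$. This is a contradiction.

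So $Gu'$ has affine dimension at most two. As $u'$ has mean zero, this dimension is the rank of $M_2(u')$, which is the number of nonzero Fourier coefficients of $u'$. A reflection fixes $u'$, so its $n\ge3$ orbit points are all shifts of $u'$. Hence $u'$ is a pure tone, and so is $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For $\mu>0$ put $N(\mu)=\big\lceil\frac{n!}2\mu^2(2\sin^2\phi_n/\gamma^2)^n\big\rceil$. Let $\zeta_{i,a}$ be the $a$-th Fourier coefficient of $y_i$, and let
\[
T_a=\sqrt{2/(n!\,N)}\ \sum_{i=1}^N\Re\zeta_{i,a}^n .
\]

\emph{Step 1 (lower bound).} Let $\mu<\lambda$, $N=N(\mu)$ and $\rho=\rho_0$. Consider pure tones with $X_m=re^{\ri\theta}$ and $r=\gamma/(\sqrt2\sin\phi_n)$. Those midway between two rays belong to $\mathcal X_\gamma$ for small $\gamma$. Only the coefficients $\zeta_{i,m}$ are informative. Relative to the standard complex Gaussian law, each has density
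\[
L_\theta(\zeta)=e^{-r^2}\sum_{p,q\ge0,\ n\mid p-q}\frac{r^{p+q}\zeta^p\bar\zeta^q}{p!\,q!}\cos\big((p-q)\theta\big).
\]
The terms with $p=q$ form a probability density $L_\circ\ge e^{-r^2}$, and
\[
\frac{L_\theta}{L_\circ}-1=\frac{2r^n}{n!}\cos(n\theta)\Re\zeta^n+O\big(r^{n+2}e^{C|\zeta|}\big).
\]
Both the left side and the main term have mean zero under $L_\circ$. Also $\operatorname{Var}(\Re\zeta^n)\to n!/2$ and $2Nr^{2n}/n!\to\mu^2$. Expanding the logarithm, the log-likelihood ratio of the sample under $L_\circ$ is $tT_m-t^2/2+o_P(1)$, where $t=\mu\cos n\theta$ and $T_m$ is asymptotically standard normal. The experiments thus converge to the observation of $T\sim N(t,1)$. Every subsequential limit of power functions on finitely many values of $\theta$ is then the power function of a test based on $T$ \cite[Thm.~15.1]{vdV}.

For even $n$, the null is $t=(-1)^j\mu$ and the alternative is its negative. Both errors can be at most $\alpha$ only if $\mu\ge z_\alpha$. For odd $n$, the null contains $t=\pm\mu$ and the alternative is $t=0$. By the Neyman--Pearson lemma for the equal mixture of the two nulls, the best test rejects for small $|T|$. Both errors can then be at most $\alpha$ only if $\P(|Z+\mu|\le z_{\alpha/2})\le\alpha$. Either condition contradicts $\mu<\lambda$. Since a test may ignore observations, $N_H^*(\mathcal X_\gamma)>N(\mu)$ for all small $\gamma$.

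\emph{Step 2 (an auxiliary test).} Let $\lambda'>\lambda$ and $N=N(\lambda')$. For $\alpha'<\alpha$ and $\mu\ge0$, define $h(\mu)$ by $\P(|Z+\mu|\le h(\mu))=\alpha'$, and put
\[
\mathcal C(\mu)=\{t:(-1)^jt\le\mu-z_{\alpha'}\}\quad(n\text{ even}),\qquad \mathcal C(\mu)=\{t:|t|\le h(\mu)\}\quad(n\text{ odd}).
\]
Take $\alpha'$ so close to $\alpha$ that $2\lambda'>z_{\alpha'}+z_\alpha$ if $n$ is even, and $h(\lambda')>z_{\alpha/2}$ if $n$ is odd.

Draw $\lceil\gamma^{-5}\rceil=o(N)$ further observations. Let $\tilde s_a$ be the average of $|\zeta_{i,a}|^2-1$ over this pilot sample, and let $\tilde a$ maximize $\tilde s_a$ on $\mathcal A$. Put $\mu_a=\sqrt{2N/n!}\,s_a^{n/2}$, and define $\tilde\mu_a$ in the same way from $(\tilde s_a)_+$. For a constant $K$ fixed in Step~3, the auxiliary test rejects if $\tilde\mu_{\tilde a}\le K$ and $T_{\tilde a}\in\mathcal C(\tilde\mu_{\tilde a})$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $|\tilde s_a-s_a|\le\gamma^{9/4}(1+2s_a)^{1/2}$ for all $a\in\mathcal A$, uniformly in $x$ and $\rho$. On this event, $\min\{\mu_a,\tilde\mu_a\}\le K$ implies $s_a=O(\gamma^2)$ and $\tilde\mu_a-\mu_a=o(1)$. The statistic $T_a$ is independent of the pilot sample and has mean $\sqrt{2N/n!}\,\Re X_a^n$. When $s_a=O(\gamma^2)$, the Berry--Esseen theorem shows that $T_a-\E T_a$ is asymptotically standard normal, uniformly in $x$ and $\rho$. Under the null, $\E T_a$ equals $(-1)^j\mu_a$ for even $n$ and $\pm\mu_a$ for odd $n$. So the auxiliary test has level $\alpha'+o(1)$.

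Our test rejects if the auxiliary test does, or if Procedure~\ref{proc:fast} run at level $(\alpha-\alpha')/2$ does. For small $\gamma$ it has level $\alpha$.

\emph{Step 3 (reduction to pure tones).} By Theorem~\ref{thm:main} and \eqref{eq:oracle}, there is a constant $K_1$ such that Procedure~\ref{proc:fast} already has power $1-\alpha$ at every $x\in\mathcal X_\gamma$ with $\delta_H(x)\ge K_1\gamma^n$. By Theorem~\ref{thm:stable}, all other $x\in\mathcal X_\gamma$ satisfy $\|x-\bar x\|\le K_2\gamma$. For these signals the $\mu_a$ are bounded, and we fix $K$ to exceed that bound by one.

Suppose that the power is below $1-\alpha$ at signals $x\in\mathcal X_\gamma$ along a sequence $\gamma\to0$. After passing to a subsequence, $(x-\bar x)/\gamma\to u$. The set $\cN_H$ is a cone and is invariant under adding constant signals, so $\dist(u,\cN_H)\ge1$.

Let $x'$ attain $\delta_H(x)$. Centering a signal only sets its moment entries with a zero letter to zero. Hence the moments of order $r<n$ of $(x-\bar x)/\gamma$ and $(x'-\bar x')/\gamma$ differ by at most $K_1\gamma^{n-r}\to0$. The case $r=2$ shows that the second sequence is bounded. Any of its limit points $u'\in V^H$ satisfies $M_{\le n-1}(u')=M_{\le n-1}(u)$. By Lemma~\ref{lem:tone}, $u$ is a pure tone. Let $a$ be its frequency and $\phi\in(0,\phi_n]$ its angle, so that $\|u\|\sin\phi\ge1$.

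\emph{Step 4 (power at pure tones).} With probability tending to one, $\tilde a=a$. Moreover $\tilde\mu_a\to\mu\triangleq\lambda'(\|u\|\sin\phi_n)^n<K$ in probability. The statistic $T_a$ converges in law to $N(t,1)$ with $t=\pm\mu\cos n\phi$, where the sign is $(-1)^j$ for even $n$.

The function $(1-\cos n\phi)/\sin^n\phi$ decreases on $(0,\pi/n]$, because its logarithmic derivative is $n\cot(n\phi/2)-n\cot\phi<0$. Hence
\[
\mu(1-\cos n\phi)\ \ge\ \lambda'\sin^n\!\phi_n\;\frac{1-\cos n\phi}{\sin^n\phi}\ \ge\ \lambda'(1-\cos n\phi_n).
\]
For even $n$ the right side is $2\lambda'$. The limiting power is then at least $\P(Z\le2\lambda'-z_{\alpha'})>1-\alpha$.

For odd $n$ the right side is $\lambda'$, so $|t|\le\mu-\lambda'$. Consider the null hypothesis that the mean of $T$ has absolute value at least $\mu$. The test $|T|\le h(\mu)$ is uniformly most powerful for it at level $\alpha'$ \cite[Thm.~3.7.1]{LR}. The test $|T-t|\le h(\lambda')$ also has level $\alpha'$, and its power at $t$ is $\P(|Z|\le h(\lambda'))>1-\alpha$. So the limiting power again exceeds $1-\alpha$.

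Both cases contradict the choice of the sequence. Hence $N_H^*(\mathcal X_\gamma)\le(1+o(1))N(\lambda')$. Letting $\mu\uparrow\lambda$ in Step~1 and $\lambda'\downarrow\lambda$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:outlook}}

\subsection{Proof of Proposition~\ref{prop:projected}}\label{app:projected}

\begin{proof}
The proof of Theorem~\ref{thm:general}(i) applies with $\Phi$ in place of $\bar\Phi$. It gives the FWER bound. It also gives power at least $1-\alpha$ whenever $\inf_{\theta'\in\Theta_H}\|\E_\theta\Phi-\E_{\theta'}\Phi\|>2t_N$.

Write $\rho$ in a basis of the given function space. Densities have $L^1$ norm one, so $\Theta$ is bounded. The entries of $\int(Agx)^{\otimes r}\rho(g)\,d\rho_0(g)$ are polynomials of degree at most $r+1$ in $\theta=(x,\rho)$, with coefficient sums at most $C_0^r$. Lemma~\ref{lem:compare} therefore applies. Together with \eqref{eq:BH} for the competing test, it gives
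\[
\|\E_\theta\Phi-\E_{\theta'}\Phi\|^2\ \ge\ C^{-2}\,\KL(p_\theta\|p_{\theta'})\ \ge\ \frac{\log(1/\alpha)}{2C^2N_0}\qquad\text{for all }\theta'\in\Theta_H .
\]
The right side exceeds $4t_N^2$ once $N/N_0$ is larger than a constant.
\end{proof}

\end{document}
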